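\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}

\title{Estimation Bias in Ensemble Q-learning:\\ Short Proofs and Corrected Bounds via Linear Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Q-learning counters overestimation by taking the minimum of several Q-function approximators. Wang, Lin and Zhang stated a lower bound and an upper bound on the resulting bias when the approximation errors are uniform with unequal widths. We give a proof of a few lines: truncate each error, place it between two linear functions, and take expectations. This yields their lower bound in a stronger form, together with a new upper bound. Both hold for all widths and are exact for equal widths. The new upper bound implies theirs whenever the largest width is at most three times the smallest. Their theorem cannot be proved in full as printed, because its upper bound has counterexamples at every larger ratio. We also treat their theorem for two error distributions, strengthening its upper bound and replacing its lower bound, which is false.
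\end{abstract}

\section{Introduction}

The maximum in the Q-learning target turns zero-mean approximation errors into overestimation \cite{thrun}. A minimum over an ensemble of approximators pushes the other way \cite{lan,chen}, and the ensemble size decides which effect prevails. Adaptive Ensemble Q-learning (AdaEQ), due to Wang, Lin and Zhang \cite{wang}, adjusts this size during training. Its main theoretical result \cite[Theorem 2]{wang} bounds the bias from both sides when each approximator has its own error width. The argument there integrates against the density of a max--min, splits the range into four intervals, and estimates the pieces by complete and incomplete Beta functions. For equal widths, by contrast, the bias is given by a single integral. This suggests a question: \textit{can unequal widths be reduced to equal widths before any integration takes place?}

They can. Scale the half-widths to lie in $[1,\rho]$, with the smallest equal to $1$, and write an error of half-width $t$ as $t(1-2u)$ with $u$ uniform on $[0,1]$. The ensemble minimum never exceeds $1$, so truncating the errors at $1$ does not change it. The truncated errors satisfy
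\begin{equation}\label{eq:key}
1-2\rho u\;\le\;\min\{1,\;t(1-2u)\}\;\le\;\frac{4\rho}{1+\rho}\,(1-u)-1 .
\end{equation}
The outer expressions are linear in $u$ and do not involve $t$, so the equal-width integral evaluates both. This is the whole proof of our main result, Theorem~\ref{thm:general}.

Two of the four inequalities printed in \cite{wang} are false, so we do not claim the printed theorems in full. The outcome for each inequality is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Statement in \cite{wang} & Status & Result here\\
\hline
Theorem 1, lower bound & false & replaced (Theorem \ref{thm:two})\\
Theorem 1, upper bound & true & strengthened (Theorem \ref{thm:two})\\
Theorem 2, lower bound & true & strengthened (Theorem \ref{thm:general})\\
Theorem 2, upper bound, $\rho\le3$ & true & strengthened (Theorem \ref{thm:general})\\
Theorem 2, upper bound, $\rho>3$ & false in general & replaced (Theorems \ref{thm:general}, \ref{thm:range})\\
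\hline
\end{tabular}
\end{center}

\textbf{Related Work.}
The uniform error model comes from Thrun and Schwartz \cite{thrun}. Lan et al.\ \cite[Theorem 1]{lan} computed the bias of the max--min target for equal widths. Our Lemma~\ref{lem:linear} is their formula, which we reprove in two lines. Chen et al.\ \cite{chen} obtained qualitative results for non-uniform errors that are identically distributed across the ensemble. Later methods control the bias through other order statistics \cite{tan} or through action intersection \cite{li}. The closest work is \cite{wang} itself, and we know of no subsequent proof or correction of its bounds. Comparing random variables by building them from common uniform variables is a standard device in stochastic ordering \cite[Chapter 1]{shaked}. Exact distribution formulas for max--min expressions of independent variables are given by Marichal \cite{marichal}. What we add is the truncation and the comparison \eqref{eq:key}. None of our proofs relies on a cited result.

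\section{Impact of Unequal Error Widths on Estimation Bias}

\subsection{The Ensemble Error Model}

Fix a next state $s'$ with $A\ge1$ actions, a discount factor $\gamma\in(0,1]$, and $M\ge2$ approximators
\[
Q^i(s',a)=Q^\pi(s',a)+e^i_a,\qquad e^i_a\sim\mathcal U(-\tau_i,\tau_i),\qquad \tau_i>0 .
\]
The errors are independent over all pairs $(i,a)$, and all actions have the same true value. The estimation error of the target is then
\begin{equation}\label{eq:Z}
Z_M=\gamma\Big(\max_a\min_i Q^i(s',a)-\max_a Q^\pi(s',a)\Big)=\gamma\max_a\min_i e^i_a ,
\end{equation}
and $\E[Z_M]$ is the estimation bias. Both proofs in \cite{wang} start from the last expression in \eqref{eq:Z}.\footnote{Equality of the true values is explicit in \cite{lan} and implicit in \cite{wang}. Without it, the second equality in \eqref{eq:Z} becomes ``$\le$'', so all our upper bounds remain valid. The lower bounds, both here and in \cite{wang}, fail for arbitrary true values: they are positive for large $A$, whereas the bias is $\gamma\E[\min_i e^i_a]\le0$ if one action $a$ leads by more than $2\max_i\tau_i$.}
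Put $\tmin=\min_i\tau_i$, $\tmax=\max_i\tau_i$, $\rho=\tmax/\tmin$, and
\[
f_{AM}=\int_0^1(1-y^M)^A\,dy=\frac1M B\Big(\frac1M,A+1\Big),\qquad
g_{AM}=\frac1M I_{0.5}\Big(\frac1M,A+1\Big).
\]
Here $B$ is the Beta function (substitute $x=y^M$) and $I$ is the regularized incomplete Beta function. The only property of $g_{AM}$ that we use is $0\le g_{AM}\le 1/M$.

\textbf{The Published Bounds.}
In the \emph{two-distribution case}, $K$ approximators have half-width $\tau_1$ and the other $M-K$ have half-width $\tau_2<\tau_1$, where $1\le K<M$. With $\beta_K=(\frac12-\frac{\tau_2}{2\tau_1})^K$, Theorem 1 of \cite{wang} asserts
\begin{align}
\E[Z_M]&\ge\gamma\big(\tau_1(1-f_{AK}-2f_{AM})+\tau_2(1-f_{AM})\big),\tag{L1}\label{L1}\\
\E[Z_M]&\le\gamma\big(\tau_1+\tau_2(1-2f_{A(M-K)}-(1-\beta_K)^A)\big).\tag{U1}\label{U1}
\end{align}
For arbitrary half-widths, Theorem 2 of \cite{wang} asserts
\begin{align}
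\E[Z_M]&\ge\gamma\big(\tmin-\tmax(f_{A(M-1)}+2f_{AM})\big),\tag{L2}\label{L2}\\
\E[Z_M]&\le\gamma\big(2\tmin-\tmax(f_{AM}-2g_{AM})\big).\tag{U2}\label{U2}
\end{align}

\subsection{Two Illustrative Counterexamples}\label{sec:examples}

(I) \emph{The bound \eqref{L1} fails.} We always have $Z_M\le\gamma\tau_2$. On the other hand,
\[
f_{AM}\le\int_0^\infty e^{-Ay^M}dy=\Gamma(1+1/M)\,A^{-1/M},
\]
so the right side of \eqref{L1} tends to $\gamma(\tau_1+\tau_2)$ as $A\to\infty$. Thus \eqref{L1} fails for all large $A$, whatever $\tau_1,\tau_2,K,M$ may be. The same applies to the variant with $\tau_2(1-2f_{AM})$ that ends Appendix A.1 of \cite{wang}.

For a concrete instance, take $M=3$ and the values $\tau_1=0.5$, $\tau_2=0.4$, $A=30$, $K=2$ used for illustration in \cite{wang}. Since $\Gamma(3/2)$ and $\Gamma(4/3)$ are below $0.9$, we have $f_{30,2}<0.17$ and $f_{30,3}<0.291$. The right side of \eqref{L1} is
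$\gamma(0.9-0.5f_{30,2}-1.4f_{30,3})>0.407\gamma$, although $Z_M\le0.4\gamma$.

\medskip
(II) \emph{The bound \eqref{U2} fails.} Let $V=\max_a e^1_a/\tau_1$ and $V^-=\max\{-V,0\}$. As $V$ is the maximum of $A$ independent $\mathcal U(-1,1)$ variables,
\begin{equation}\label{eq:kappa}
\E[V^-]=\int_0^1\Big(\frac{1-x}{2}\Big)^A dx=\frac1{2^A(A+1)}=:\kappa_A .
\end{equation}
Take the half-widths $(\rho,1,\dots,1)$. Every error with $i\ge2$ is at least $-1$, so
\[
Z_M/\gamma\ge\min\{-1,\rho V\}\ge-1-\rho V^-,\qquad\text{and hence}\qquad \E[Z_M]\ge-\gamma(1+\rho\kappa_A).
\]
These half-widths therefore violate \eqref{U2} whenever
\begin{equation}\label{eq:fail}
\rho\,(f_{AM}-2g_{AM}-\kappa_A)>3 .
\end{equation}
For example, let $A=2$, $M=10$ and $\rho=6$. Then $\kappa_2=1/12$, so $\E[Z_M]\ge-1.5\gamma$. But $f_{2,10}=200/231>0.86$ and $g_{2,10}\le0.1$, so \eqref{U2} would force $\E[Z_M]<-1.96\gamma$.

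\section{Bias Bounds via Linear Comparison}

\subsection{Corrected Lower and Upper Bounds}

\textbf{Two error distributions.}
This case needs no truncation. The lower bound compares every error with one linear function, and the upper bound discards the wider approximators.

\begin{theorem}\label{thm:two}
In the two-distribution case,
\[
\gamma(\tau_2-2\tau_1f_{AM})\;\le\;\E[Z_M]\;\le\;\gamma\tau_2\big(1-2f_{A(M-K)}\big).
\]
In particular, \eqref{U1} holds.
\end{theorem}

See Appendix~\ref{app:two} for the proof.

\medskip
\textbf{Heterogeneous error distributions.}
Inequality \eqref{eq:key} gives the main result, with no restriction on the widths.

\begin{theorem}\label{thm:general}
For all half-widths $\tau_1,\dots,\tau_M>0$,
\begin{align}
\E[Z_M]&\ge\gamma\big(\tmin-2\tmax f_{AM}\big),\label{eq:lower}\\
\E[Z_M]&\le\gamma\tmin\Big(\frac{4\rho}{1+\rho}(1-f_{AM})-1\Big).\label{eq:upper}
\end{align}
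Both are equalities when $\rho=1$. In particular, \eqref{L2} always holds, and \eqref{U2} holds when $\rho\le3$, even with the terms $f_{A(M-1)}$ and $g_{AM}$ deleted.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The theorem supplies the sign criteria for which the published bounds were intended. By \eqref{eq:lower}, the target overestimates when $f_{AM}<1/(2\rho)$. By \eqref{eq:upper}, it underestimates when $f_{AM}>(3\rho-1)/(4\rho)$. In particular, $f_{AM}\ge3/4$ forces underestimation for every choice of widths. For fixed $A$ this happens for all large $M$, because $f_{AM}\to1$ by dominated convergence.

\subsection{Range of Validity of the Published Upper Bound}

The constant $3$ in Theorem~\ref{thm:general} cannot be raised. One can also restrict $(A,M)$ instead of $\rho$, and the exact condition is again explicit.

\begin{theorem}\label{thm:range}
\textup{(i)} Fix $\rho\ge1$. Inequality \eqref{U2} holds for all $A$, $M$ and all half-widths of ratio $\rho$ if and only if $\rho\le3$.

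\textup{(ii)} Fix $A$ and $M$. Inequality \eqref{U2} holds for all half-widths if and only if $f_{AM}-2g_{AM}\le\kappa_A$.
\end{theorem}

The proof is in Appendix~\ref{app:range}.

\medskip
\textbf{Remark.}
Each false bound involves an identifiable slip in \cite{wang}. In Appendix A.1 there, the integration by parts over $[\tau_2,\tau_1]$ omits a boundary term $-\tau_1$. Once $\gamma\tau_1$ is subtracted from its right side, \eqref{L1} follows from our Theorem~\ref{thm:two}. In Appendix A.3 there, a lower estimate replaces the integral of a positive function over $[\frac12-\frac1{2\rho},\frac12]$ by its integral over the larger interval $[0,\frac12]$.

\section{Conclusion}

One pointwise inequality and one tail integral bound the bias of the max--min target for arbitrary uniform error widths. The resulting theorem strengthens the lower half of the main theorem of \cite{wang}, recovers the upper half up to the largest width ratio for which it is true, and replaces it beyond that ratio. These results concern the independent uniform error model and have no bearing on the experimental results reported for AdaEQ. Since \eqref{eq:key} is deterministic, the bounds \eqref{eq:lower} and \eqref{eq:upper} extend to correlated uniform errors once $f_{AM}$ is replaced by the mean of the variable $Y$ in Lemma~\ref{lem:linear}. Estimating that mean under realistic correlations is a natural next problem.

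\appendix
\section*{Appendix}
\section{Proofs}

Throughout, write $e^i_a=\tau(1-2U_{ia})$, where $\tau$ is the half-width of approximator $i$. The $U_{ia}$ are then independent and uniform on $[0,1]$.

\subsection{The Proof of Theorem \ref{thm:two}}\label{app:two}

We begin with the equal-width formula of \cite{lan}.

\begin{lem}\label{lem:linear}
For $M\ge1$, $c\in\mathbb R$ and $d\ge0$, we have $\E\big[\max_a\min_{i\le M}(c-dU_{ia})\big]=c-df_{AM}$.
\end{lem}

\begin{proof}
The variable in brackets equals $c-dY$, where $Y=\min_a\max_iU_{ia}$. Independence gives $\mathbf P(Y>y)=(1-y^M)^A$ on $[0,1]$, and integrating over $y$ gives $\E[Y]=f_{AM}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Every error satisfies $e^i_a\ge\tau_2-2\tau_1U_{ia}$. The max--min is nondecreasing in each entry, so Lemma~\ref{lem:linear} gives the lower bound. Removing the $K$ wider approximators can only increase each minimum. Applying Lemma~\ref{lem:linear} to the remaining $M-K$, with $c=\tau_2$ and $d=2\tau_2$, gives the upper bound. The right side of \eqref{U1} exceeds this upper bound by $\gamma(\tau_1-\tau_2(1-\beta_K)^A)>0$.
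\end{proof}

\subsection{The Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
By scaling, assume $\tmin=1$, so that $\tmax=\rho$. Then $\min_ie^i_a\le1$ for every $a$, and so
\[
Z_M/\gamma=\max_a\min_i\;\min\{1,\;\tau_i(1-2U_{ia})\}.
\]
We check \eqref{eq:key} for $1\le t\le\rho$ and $0\le u\le1$. Its left half holds because both $1$ and $t-2tu$ are at least $1-2\rho u$. Its right half holds because a minimum is at most a weighted average:
\[
\min\{1,\;t(1-2u)\}\le\frac{t-1}{t+1}\cdot1+\frac{2}{t+1}\cdot t(1-2u)
=\frac{4t}{1+t}(1-u)-1\le\frac{4\rho}{1+\rho}(1-u)-1 .
\]
Apply \eqref{eq:key} to each entry, with $t=\tau_i$ and $u=U_{ia}$, and take the expected max--min. By Lemma~\ref{lem:linear},
\[
1-2\rho f_{AM}\;\le\;\E[Z_M]/\gamma\;\le\;\frac{4\rho}{1+\rho}(1-f_{AM})-1 .
\]
These are \eqref{eq:lower} and \eqref{eq:upper}, and the two sides agree when $\rho=1$.

Since $f_{A(M-1)}\ge0$, the left inequality implies \eqref{L2}. If $\rho\le3$, then $4\rho/(1+\rho)\le3$, so the right side is at most $2-3f_{AM}\le2-\rho f_{AM}$. Since $g_{AM}\ge0$, this implies \eqref{U2}.
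\end{proof}

\subsection{The Proof of Theorem \ref{thm:range}}\label{app:range}

\begin{proof}
(i) Theorem~\ref{thm:general} covers $\rho\le3$. Given $\rho>3$, choose $A$ so large that $\rho(1-\kappa_A)>3$. As $M\to\infty$ we have $f_{AM}\to1$ and $g_{AM}\to0$. Hence \eqref{eq:fail} holds for large $M$, and the half-widths $(\rho,1,\dots,1)$ violate \eqref{U2}.

(ii) If $f_{AM}-2g_{AM}>\kappa_A$, then \eqref{eq:fail} holds for large $\rho$, so \eqref{U2} fails. For the converse, take any half-widths, label a widest approximator by $i=1$, and define $V$ as in Section~\ref{sec:examples}. Considering $V\ge0$ and $V<0$ separately, we get
\[
Z_M/\gamma\le\min\{\tmin,\;\tmax V\}\le\tmin-\tmax V^- .
\]
By \eqref{eq:kappa}, $\E[Z_M]\le\gamma(\tmin-\kappa_A\tmax)$. This implies \eqref{U2} when $f_{AM}-2g_{AM}\le\kappa_A$.
\end{proof}

\end{document}
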